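# One Cut Too Many: How Fast Do Incrementally Improving Heatmaps Improve?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

INCVISAGE draws a heatmap incrementally. In each iteration, its algorithm *ISplit-Grid* makes the two-way or four-way split that reduces the error most. The existing guarantee covers a single iteration and does not say how many iterations a good picture takes. We determine this number and find that it is *exponential*. On heatmaps of smoothness $s\ge1$, the worst-case error after $k$ iterations is $\Theta((\log k)^{-s(2s+1)/(s+1)})$, although $k$ blocks can achieve $O(1/k)$. We then show that multiplying the score of four-way splits by any constant in $(0,1)$ changes the worst-case error to $\Theta(k^{-\gamma})$, where $\gamma=\min\{\frac{6s}{3s+7},\frac{4s}{3s+3},1\}$. The discounted rule therefore has the optimal rate exactly when $s\ge3$. It keeps its rate under online sampling, up to a stopping time that needs no knowledge of $s$.

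## 1. INTRODUCTION

An incremental visualization is useful if the analyst can stop watching early. Rahman et al. [10] built INCVISAGE on this idea. It starts from a single block and repeatedly makes the split with the largest *improvement potential*, that is, the largest decrease in squared error. They prove that, given enough samples, each split is nearly the best one available. An analyst, however, sees the combined effect of many splits. This leads to our question: ***if every split is the best one available, how quickly does the displayed heatmap approach the true one?***

**Illustrative Example.** Take a heatmap with $m$ columns, $n=2^m$ rows, and means $\mu_{ij}=(-1)^i+\lambda j/n$, where $\lambda>0$ is tiny. It shows vertical stripes with an invisible tilt, and $m-1$ vertical cuts reduce its error below $\lambda^2$.

The best cut of an alternating sequence removes one term from an end, so *ISplit-Grid* peels off one column at a time. Halving the rows also gains a little, so every split does that too. The remaining columns must then be peeled separately in each half. After $k$ iterations, half of the rows have had at most $\lceil\log_2 2k\rceil$ columns peeled. The error stays above a constant for about $2^{m/2}$ iterations.

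**Open Questions.** Does this slowdown disappear on smooth data? Does *ISplit-Grid* have any rate that is independent of the number of groups? Can the rule be repaired while remaining greedy, and does the repair survive sampling?

**Contributions.** We answer these questions for a family of rules that weight four-way splits by a factor $\omega\in[0,1]$. Each entry of Table 1 is tight up to a constant factor.

| Rule | $s=1$ (Lipschitz) | $s=2$ | General $s\ge1$ |
|---|---|---|---|
| $\omega=1$ (*ISplit-Grid*) | $(\log k)^{-3/2}$ | $(\log k)^{-10/3}$ | $(\log k)^{-s(2s+1)/(s+1)}$ |
| $0<\omega<1$ | $k^{-3/5}$ | $k^{-8/9}$ | $k^{-\gamma}$ |
| $\omega=0$ (two-way only) | $1$ | $1$ | $1$ |
| Best partition | $k^{-1}$ | $k^{-1}$ | $k^{-1}$ |

*Table 1: Worst-case error after $k$ iterations.*

The first two rows are our main results. The third is a version of the familiar XOR obstruction, and the fourth is standard.

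**Prior Work.** *ISplit-Grid* is a four-way relative of CART [2]. Klusowski and Tian [6] bound the approximation error of CART by $O(1/\text{depth})$ for additive functions of bounded variation. Polynomial rates are known when greedy splits are assumed to make sufficient progress [3, 8, 11, 12]. Blum et al. [1] prove consistency for splits into more than two cells under an assumption of the same kind. We assume neither additivity nor progress. To our knowledge, ours are the first matching upper and lower rates for greedy error reduction on rectangles with smoothness as the only hypothesis.

**Outline.** Section 2 states the problem. Section 3 analyzes *ISplit-Grid*, and Section 4 analyzes the discounted rules. Section 5 discusses further related work.

## 2. PROBLEM FORMULATION

### 2.1 Heatmaps and Splits

**Blocks and Error.** We place the $m\times n$ groups on equal cells of $[0,1]^2$ and regard their means as a step function $\mu$. An *interval* is a union of consecutive columns or rows, unless we call it a real interval. A *block* $B=I\times J$ has width $a=|I|$, height $b=|J|$ and area $|B|=ab$. Subscripts denote means. A partition $M$ into blocks has error
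$$\mathrm{err}(M)=\sum_{B\in M}\int_B(\mu-\mu_B)^2 .$$
This is the error of [10] when each block displays its exact mean. Section 4.3 treats estimated means.

**Improvement Potential.** A *split* $\pi$ of $B$ cuts one side (two-way) or both sides (four-way). It decreases the error by
$$\Delta(\pi)=\sum_{T\text{ child of }\pi}|T|(\mu_T-\mu_B)^2 .$$
Let $\Delta^*(B)$ be the maximum over all splits of $B$, or $0$ for a single cell.

Now let $v$ be a function of one variable, and let a cut $x$ divide $I$ into $I_1,I_2$ with $|I_1|\le|I_2|$. We call $t=|I_1|$ the *offset* of the cut. Its potential is
$$\Gamma_v(I,x)=\sum_{i=1}^2|I_i|(v_{I_i}-v_I)^2=\frac{|I|}{|I_1||I_2|}\Big(\int_{I_1}(v-v_I)\Big)^2\le 2t\,(v_{I_1}-v_I)^2. \tag{1}$$
Let $\Gamma_v^*(I)$ be the maximum over cuts. Both $\sqrt{\Delta}$ and $\sqrt\Gamma$ are seminorms of the underlying function.

The *contribution* of a cut to $\pi$ is the amount by which $\Delta(\pi)$ falls if that cut is omitted. Write $\mu^{J'}$ for the average of the rows in $J'$. A cut of $I$ at $x$ contributes
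$$\sum_{J'}|J'|\,\Gamma_{\mu^{J'}}(I,x), \tag{2}$$
where $J'$ ranges over the one or two pieces of $J$ under $\pi$. All general statements below also hold with the axes exchanged.

**Data Model.** Fix a real $s\ge1$ and let $r=\lceil s\rceil-1$. A function $g$ on $[0,1]$ is *$s$-smooth* if it is 1-Lipschitz and $|g^{(r)}(x)-g^{(r)}(x')|\le|x-x'|^{s-r}$. A trendline is $s$-smooth if it consists of the cell averages of such a function. A heatmap is $s$-smooth if each row and each column is.

Averaging and adding constants preserve smoothness. For a trendline $v$ with $m$ cells, put $\mathrm{Lip}_I(v)=m\max|v_{i+1}-v_i|$, taken over adjacent cells of $I$. This is at most $1$ when $v$ is $s$-smooth. Hence $\mathrm{osc}(B)=\max_B\mu-\min_B\mu$ is at most $a+b\le2$, and the error of a block is at most its area.

### 2.2 Problem Statement

For $\omega\in[0,1]$, define the *score* $S(\pi)$ as $\Delta(\pi)$ for a two-way split and $\omega\Delta(\pi)$ for a four-way split. Let $S^*(B)$ and $S^*(M)$ be the best scores available in a block and in a partition.

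The algorithm *$\omega$-Split* starts from one block and repeatedly makes a split of score $S^*(M)$. For $\omega=1$ it is *ISplit-Grid* with known means [10, Appendix B]. Let $M_k$ be the partition after $k$ splits. It has at most $3k+1$ blocks. If the splits run out earlier, the error is zero.

**Problem 1.** *Determine the largest value of $\mathrm{err}(M_k)$ over all $m$, $n$ and all $s$-smooth heatmaps.*

All our bounds hold for every way of breaking ties. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $s$ and $\omega$.

The benchmark is $1/k$. A nearly uniform grid of at most $k$ blocks has error $O(1/k)$. Conversely, for the cell averages of $x+y$ with $m=n$, any partition into $K$ blocks has error
$$\sum_B \frac{ab\,(a^2+b^2-2m^{-2})}{12}\ \ge\ \frac1{6K}-\frac1{6m^2}. \tag{3}$$

## 3. THE *ISplit-Grid* ALGORITHM

We first show that a smooth block with small potential is nearly flat. We then derive the rate of *ISplit-Grid* and a matching lower bound.

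### 3.1 What the Potential Measures

We begin with an inequality of Landau–Kolmogorov type, in a form that is uniform in the number of groups.

**Lemma 1.** *Let $v$ be an $s$-smooth trendline with $|\int_{I'}v|\le\Phi$ for every interval $I'\subseteq I$. For every real $0<w\le|I|$,*
$$\max_I|v|\lesssim \Phi/w+w^s,\qquad \mathrm{Lip}_I(v)\lesssim\Phi/w^2+w^{s-1}.$$

*Proof.* Single cells give $|v|\le m\Phi$, which proves both bounds if $wm\le r+1$. Otherwise, any two adjacent cells lie in an interval $W\subseteq I$ of $\lceil wm\rceil$ cells. Let $g$ be the function underlying $v$, and let $P$ be its Taylor polynomial of degree $r$ at the left end of $W$. On $W$ we have $|g-P|\lesssim w^s$ and, almost everywhere, $|g'-P'|\lesssim w^{s-1}$.

The antiderivative of $P$ that vanishes at the left end has degree at most $r+1$. It is $O(\Phi+w^{s+1})$ at every cell boundary in $W$. Lagrange interpolation at $r+2$ boundaries spaced $\asymp w$ apart gives $|P|\lesssim\Phi/w+w^s$ and $|P'|\lesssim\Phi/w^2+w^{s-1}$ on $W$. These bounds pass to $g$, and then to its cell averages. □

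Let $T\subseteq B$ be a block that shares a corner with $B$. Then $T$ is either $B$ or a child of some split, so $|\int_T(\mu-\mu_B)|\le\sqrt{|T|\Delta^*(B)}$. By inclusion–exclusion,
$$\Big|\int_{T'}(\mu-\mu_B)\Big|\le4\sqrt{|T|\Delta^*(B)}\qquad\text{for every block }T'\subseteq T. \tag{4}$$

**Lemma 2.** *For every block $B$ and every $0<w\le1$,*
$$\mathrm{osc}(B)\lesssim w^s+\sqrt{\Delta^*(B)/|B|}\;\max(1,a/w)\max(1,b/w).$$

*Proof.* Put $u=\mu-\mu_B$, $w_1=\min(a,w)$, $w_2=\min(b,w)$ and $\Phi=4\sqrt{|B|\Delta^*(B)}$. For $I'\subseteq I$, apply Lemma 1 to the average of the columns of $u$ in $I'$, using (4). This shows that, in every row of $B$,
$$\Big|\int_{I'}u\,dx\Big|\lesssim\Phi/w_2+|I'|w^s .$$
If $w_1\le1/m$, take $I'$ to be one column. Otherwise, cover $I$ by subintervals with lengths in $[w_1,2w_1]$, and apply Lemma 1 to each row on each subinterval. In both cases $|u|\lesssim\Phi/(w_1w_2)+w^s$. □

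### 3.2 Determining the Rate

**Approach.** We count the blocks that are not yet flat. Few of them can be split while both sides are long. Once one side is very short, every split must remove a definite amount from the other side, which limits the remaining depth.

**Theorem 1.** *On every $s$-smooth heatmap and for all $k\ge2$, ISplit-Grid satisfies*
$$\mathrm{err}(M_k)\lesssim(\log k)^{-s(2s+1)/(s+1)}.$$

*Proof.* Fix $0<w\le1/2$ and put $\tau=w^{2s+2}$. Call a block *rough* if $\mathrm{osc}(B)>Kw^s$, and *thin* if one of its sides is at most $w^{s+1}$. By Lemma 2, we can choose the constant $K\ge2$ so that
$$\Delta^*(B)\ge w^{2s+4}|B|\ \text{ if $B$ is rough},\qquad \Delta^*(B)\ge2\tau|B|\ \text{ if $B$ is rough and thin}. \tag{5}$$
Ancestors of rough blocks are rough, and descendants of thin blocks are thin.

*Splitting a thin block.* Let $B$ be rough and thin, say $b\le w^{s+1}$. Then $a>w^s$. By (2), a cut of $J$ contributes at most $ab^3\le\tau|B|\le\Delta^*(B)/2$. So the best split cuts $I$ at some $x$, and
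$$b\,\Gamma_v(I,x)\ge\Delta^*(B)/2,\qquad v=\mu^J-\mu_B .$$
We claim that the offset of this cut satisfies
$$t\gtrsim\ell:=\min\{a,(\tau a)^{1/(2s+1)}\}.$$
Suppose $t<\ell$, and extend the shorter piece to an interval $W\subseteq I$ with $\ell\le|W|\le2\ell$. Inequality (4) for $T=W\times J$, followed by Lemma 1 at scale $\ell$, gives
$$\max_Wv^2\lesssim\frac{\Delta^*(B)}{b\ell}+\ell^{2s}\lesssim\frac{\Delta^*(B)}{b\ell}.$$
The last step uses $\ell^{2s+1}\le\tau a\le\Delta^*(B)/b$. By (1), $\Delta^*(B)\le4bt\max_Wv^2\lesssim(t/\ell)\Delta^*(B)$, which proves the claim.

*Counting rough blocks.* Follow a chain of rough thin blocks from parent to child. By the claim, the number of steps with $a\in(2^{-i-1},2^{-i}]$ is
$$O\big(1+\tau^{-1/(2s+1)}2^{-2si/(2s+1)}\big).$$
Only $O(\log(1/w))$ values of $i$ occur, because $a>w^s$. So the chain has length at most some $D\asymp\tau^{-1/(2s+1)}$.

By (5), splitting a rough block that is not thin gains at least $w^{4s+6}$. This can happen at most $w^{-4s-6}$ times. Every rough block is reached from the root, or from a child of such a split, through a possibly empty chain of rough thin blocks. The whole run therefore contains at most $(1+4w^{-4s-6})4^{D+1}=2^{O(D)}$ rough blocks.

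*Bounding the error.* One of the first $k$ splits gains at most $1/k$. Just before it, every block has $\Delta^*\le1/k$, so by (5) every rough block has area at most $w^{-2s-4}/k$. Hence
$$\mathrm{err}(M_k)\le K^2w^{2s}+2^{O(D)}w^{-2s-4}/k .$$
For large $k$, take $w=C(\log k)^{-(2s+1)/(2s+2)}$ with $C$ a large constant. The second term is then $O(k^{-1/2})$. Bounded $k$ is covered by $\mathrm{err}\le1$. □

### 3.3 Deriving a Lower Bound

**Approach.** We put most of the error in an oscillation far from the ends of the horizontal axis, where any one cut gains little. Faster and weaker oscillations near the ends attract the cuts instead. A vertical tilt doubles the work after every cut.

**Additive Heatmaps.** Consider the cell averages of $g(x)+\lambda y$, where $g$ is $s$-smooth and $0<\lambda\le1$. This heatmap is $s$-smooth. Cutting $I$ at $x$ and cutting $J$ with offset $t'$ gives
$$\Delta(\pi)=b\,\Gamma_g(I,x)+\lambda^2ab\,t'(b-t')/4, \tag{6}$$
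where an omitted cut loses its term. If $J$ has an even number of rows, its unique best cut is the midpoint, which gains $\lambda^2ab^3/16$.

If an antiderivative of $g$ has absolute value at most $\eta$ at $x$ and at both ends of $I$, then (1) gives
$$\Gamma_g(I,x)\le8\eta^2/t . \tag{7}$$
The next lemma gives a bound in the other direction.

**Lemma 3.** *Suppose $g'\ge L>0$ on a real interval $W\subseteq I$ of length $\ell\ge6/m$, and all of $W$ is within distance $d$ of one end of $I$. Then $\Gamma_g^*(I)\gtrsim L^2\ell^4/d$. Moreover, every constant has squared error $\gtrsim L^2\ell^3$ on $W$ against the cell averages of $g$.*

*Proof.* $W$ contains two adjacent intervals of equal length $\ell'\ge\ell/4$. Their means differ by at least $L\ell'$, which gives the second claim. By (1), the integral of $g-g_I$ from the given end of $I$ to any cell boundary in $W$ has absolute value at most $\sqrt{d\,\Gamma^*_g(I)}$. Hence $L\ell'^2\le4\sqrt{d\,\Gamma_g^*(I)}$. □

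**Ripples.** Fix a 1-periodic $C^\infty$ function $\Psi$ that vanishes near the integers and has $\Psi''>0$ on $[1/3,2/3]$. Scale it so that it and its first $r+2$ derivatives are bounded by $1/6$. Let $h\le1$, and let $Z$ be a real interval whose ends are multiples of $h$. The *ripple* of period $h$ on $Z$ is
$$R(x)=h^s\Psi'(x/h)\mathbf 1_Z(x).$$
It has three properties.

- The function $3R$ is $s$-smooth. Indeed, $|R'|\le1/6$ and $|R^{(r)}(x)-R^{(r)}(x')|\le\frac13h^{s-r}\min(1,|x-x'|/h)$.
- It has an antiderivative that vanishes outside $Z$ and is bounded by $h^{s+1}$.
- It has slope $\gtrsim h^{s-1}$ on the middle third of each period. We call these thirds *rises*.

Suppose $h\ge18/m$, $|Z|\ge1/8$, and $g$ equals $\kappa R$ plus a constant on $Z$. Summing Lemma 3 over the rises gives
$$I\supseteq Z\quad\Longrightarrow\quad I\times J\text{ has error}\gtrsim b\,\kappa^2h^{2s}. \tag{8}$$

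**Theorem 2.** *There is a constant $C=C(s)$ with the following property. Let $k\ge2$, let $m\ge C\log k$, and let $n\ge2k$ be a power of two. There is an $s$-smooth $g$ such that, for every $\lambda\in(0,1]$, ISplit-Grid on $g(x)+\lambda y$ has*
$$\mathrm{err}(M_k)\gtrsim(\log k)^{-s(2s+1)/(s+1)}.$$

*Proof.* Let $h\le w\le1/16$ be powers of two, chosen below, and assume $m\ge18/h$. Let $g$ be the sum of a ripple of period $w$ on $Z=[1/4,3/4]$ and ripples of period $h$ on $[0,1/4]$ and $[3/4,1]$.

Consider an interval $I\supseteq[1/8,7/8]$. It contains a rise of period $h$ within $2h$ of its left end. Lemma 3 therefore gives $\Gamma^*_g(I)\ge c_1h^{2s+1}$ for a constant $c_1$. By (7), a cut in $Z$ has potential at most $64w^{2s+2}$.

Let $w$ be the largest power of two with $64w^{2s+2}<c_1h^{2s+1}$. Then $w\asymp h^{(2s+1)/(2s+2)}$, so $h\le w\le1/16$ holds once $h$ is small. Every best cut of $I$ now lies outside $Z$. There, (7) applies with $\eta=h^{s+1}$ and shows that the offset is at most $C_1h$, where $C_1=8/c_1$.

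Put $D=\lceil\log_22k\rceil$, and choose a sufficiently small $h\asymp1/D$ with $DC_1h\le1/8$. Call a block *central* if its horizontal side contains $Z$. By (6) and induction, a central block of depth $j\le D$ has height $2^{-j}$, and its horizontal side contains $[jC_1h,1-jC_1h]$. If $j<D$, its best split is four-way and produces two central blocks.

A row can therefore lose its central block only after a central block of depth $D$ containing that row has been split. In $k$ iterations, this affects rows of total height at most $k2^{-D}\le1/2$. Applying (8) to the other rows gives $\mathrm{err}(M_k)\gtrsim w^{2s}\asymp D^{-s(2s+1)/(s+1)}$. □

The proof does not use the order in which blocks are selected. So neither a different priority order nor growing the full tree and pruning it avoids the bound. Drawing more samples does not avoid it either: on a fixed grid, sufficiently accurate estimates select only splits that are exactly optimal.

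## 4. DISCOUNTING FOUR-WAY SPLITS

In Sections 4.1–4.3 we fix $0<\omega<1$ and set
$$\alpha=\frac{1+\omega}2,\qquad p=\max\Big\{\frac12,\frac{3s+7}{9s+9}\Big\},\qquad q=\min\Big\{\frac12,\frac{2s}{3s+3}\Big\}.$$
Then $p+q\le1$, and
$$\gamma=\frac qp=\begin{cases}6s/(3s+7),&1\le s\le5/3,\\ 4s/(3s+3),&5/3\le s\le3,\\ 1,&s\ge3.\end{cases}$$

### 4.1 Case 1: Known Means

**Approach.** The discount forces every cut to contribute a constant fraction of its block's potential. A thin strip can then be created only if little is gained by cutting its long side. Smoothness turns this into a bound on the slope along the strip, which limits all later cuts of that side.

**Justification.** To prepare for sampling, we allow scores within a factor $\alpha$ of the best.

**Lemma 4.** *Suppose a split $\pi$ of $B$ has $S(\pi)\ge\alpha S^*(B)>0$ and cuts $I$ with offset $t$. Then $\Delta^*(B)\lesssim bt^3$. If $\pi$ is two-way, then $\Delta^*(B)\lesssim bt^3\,\mathrm{Lip}_I(\mu^J)^2$.*

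*Proof.* We have $S^*(B)\ge\omega\Delta^*(B)$. If $\pi$ is two-way, the cut contributes at least $\alpha\omega\Delta^*(B)$. If $\pi$ is four-way, it contributes at least
$$S(\pi)/\omega-S^*(B)\ge(\alpha-\omega)\Delta^*(B).$$
By (2), there are a constant integer $K$ and a piece $J'$ such that $v=\mu^{J'}$ satisfies $\Delta^*(B)\le K|J'|\Gamma_v(I,x)$. Moving the cut gives another split of $B$, so $|J'|\Gamma_v^*(I)\le\Delta^*(B)$. With $H=|v_{I_1}-v_I|$, inequality (1) yields
$$\Gamma_v^*(I)\le2KtH^2,\qquad\Delta^*(B)\le2KbtH^2 .$$

Let $L=\mathrm{Lip}_I(v)\le1$. It suffices to show $H\le18KLt$. This is clear if $a\le9Kt$. Otherwise, extend $I_1$ to length $9Kt$, which changes its mean by at most $9KLt$. If $H>18KLt$, the resulting cut has potential at least $9Kt(H/2)^2>2KtH^2$, a contradiction. □

**Lemma 5.** *Let $0<\theta\le1$. Suppose $M$ is built from one block by splits that each satisfy $S(\pi)\ge\max\{\theta,\alpha S^*(B)\}$, where $B$ is the block being split. Then:*

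1. *every side of every block is $\gtrsim\theta^{1/3}$;*
2. *the number of splits is $\lesssim\theta^{-p}$;*
3. *if $S^*(M)\le2\theta$, then $\mathrm{err}(M)\lesssim\theta^q$.*

*Proof.* *Part 1.* By Lemma 4, every offset satisfies $\theta\lesssim t^3$.

*Part 2.* We show that every split has two children of area $\gtrsim\theta^p$. The number of blocks of that area then grows with each split, which proves the claim.

Choose the axes so that $I$ is cut, with offset $t$, and so that $t$ is the smaller offset if the split is four-way. Two children have area at least $tb/2$. If $t\le b$, Lemma 4 gives $\theta\lesssim bt^3\le(tb)^2$, which suffices.

Suppose $t>b$. Then the split is two-way. Also $b<1$, so $J$ was created by cutting the vertical side of an ancestor $B_0=I_0\times J_0$. Let $a_0=|I_0|\ge t$. Lemma 4, applied to that cut, gives $\Delta^*(B_0)\lesssim a_0b^3$. By (4) with $T=I_0\times J$, every integral of $\mu^J-\mu_{B_0}$ over a subinterval of $I_0$ is $O(a_0b)$. Lemma 1 at scale $\min\{a_0,b^{1/(s+1)}\}$ now gives
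$$\mathrm{Lip}_{I}(\mu^J)\lesssim b/t+b^{(s-1)/(s+1)}.$$
Using Lemma 4 for the current split, and then Part 1, we get
$$\theta\lesssim tb^3+(tb)^3b^{-4/(s+1)}\lesssim(tb)^2+(tb)^3\theta^{-4/(3s+3)}.$$
Hence $tb\gtrsim\min\{\theta^{1/2},\theta^{(3s+7)/(9s+9)}\}=\theta^p$.

*Part 3.* Every block of $M$ has $\Delta^*(B)\lesssim\theta$. Apply Lemma 2 with $w=\theta^{1/(3s+3)}$, and assume $b\le a$. Up to a constant, the square of its second term is at most

- $\theta/w^4=w^{3s-1}\le w^{2s}$, if $b\ge w$;
- $\theta/(bw^2)\lesssim\theta^{2/3}/w^2=w^{2s}$, if $b<w\le a$;
- $\theta/|B|$, if $a<w$.

So $B$ has error $\lesssim|B|w^{2s}+\theta$. Summing and using Part 2 gives $\mathrm{err}(M)\lesssim\theta^{2s/(3s+3)}+\theta^{1-p}\lesssim\theta^q$. □

**Theorem 3.** *On every $s$-smooth heatmap and for all $k\ge1$, $\omega$-Split satisfies $\mathrm{err}(M_k)\lesssim k^{-\gamma}$. So does any run in which each split has at least $\alpha$ times the best available score.*

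*Proof.* Take $\theta=Ck^{-1/p}$, with $C$ so large that Lemma 5 permits fewer than $k$ splits. If $\theta>1$, then $k$ is bounded and there is nothing to prove. While $S^*(M_j)>2\theta$, the next split meets the hypothesis of Lemma 5. So the first $j$ with $S^*(M_j)\le2\theta$ is less than $k$, and $\mathrm{err}(M_k)\le\mathrm{err}(M_j)\lesssim\theta^q$. □

### 4.2 Deriving a Lower Bound

**Approach.** We use two ripples with a ramp between them. The weaker ripple retains its error while the algorithm spends its splits on the ramp and on the stronger ripple. These two costs give the two terms in $p$.

**Theorem 4.** *There is a constant $C=C(s,\omega)$ such that, for every $k\ge1$ and every power of two $m=n\ge Ck$, $\omega$-Split has $\mathrm{err}(M_k)\gtrsim k^{-\gamma}$ on some $s$-smooth heatmap.*

*Proof.* For $s\ge3$, use (3). Assume $s<3$.

Fix a *ramp* $\varphi\in C^\infty$ that is constant on $[0,3/8]$ and on $[5/8,1]$, has $\varphi'>0$ on $Q=[7/16,9/16]$, and is scaled so that $3\varphi$ is $s$-smooth. Let $w$ be a small power of two and put $\eta=w^{s+1}$. Let $R_1,R_2$ be the ripples of period $w$ on $Z_1=[1/8,1/4]$ and $Z_2=[3/4,7/8]$. We use the heatmap $g(x)+y$ with
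$$g=R_1+\varphi+\kappa R_2 .$$
Here $\kappa\in(0,1]$ will be fixed in Step 4, and until then no constant depends on it. Assume $m\ge18/(\kappa\eta)$.

For a block, put $X=b\,\Gamma^*_g(I)$ and $Y=ab^3/16$, with $Y=0$ for a single row. By (6), the algorithm uses only best cuts, so heights are always halved. The best scores of the three kinds of split are $X$, $Y$ and $\omega(X+Y)$. Since $\omega<1$,
$$\text{$I$ is cut only if }X\gtrsim Y,\qquad\text{$J$ is cut only if }Y\gtrsim X. \tag{9}$$

*Step 1: the ripples are hard to reach.* Call a block *left-intact* if $I=[0,z]$ with $z\ge5/16$. A *left breach* is a split that cuts such an $I$ at a point $x<5/16$. Lemma 3, applied to a rise of $R_1$, gives $\Gamma_g^*(I)\gtrsim\eta^2$ for every left-intact block.

We claim that a left breach has $x\in Z_1$ and $\Gamma^*_g(I)\lesssim\eta^2$. The function $u=g-R_1$ is constant on $[0,3/8]$, so
$$\Gamma_u(I,x)=\frac{zx}{z-x}\,(u(0)-u_I)^2\qquad(x\le3/8,\ x<z). \tag{10}$$
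Also $\Gamma_g(I,x)=\Gamma_u(I,x)$ for $x\notin Z_1$. It follows that $\Gamma_u(I,x)\le\frac56\Gamma_g^*(I)$ for all $x<5/16$. Indeed, the left side is zero if $z\le3/8$, and otherwise we compare with the cut at $3/8$.

A best cut below $5/16$ therefore lies in $Z_1$, and its offset is at least $1/16$. The triangle inequality and (7) give
$$\sqrt{\Gamma^*_g(I)}\le\sqrt{\tfrac56\Gamma_g^*(I)}+\sqrt{128}\,\eta,$$
which proves the claim.

By (9) and $1/n\le\kappa\eta$, a left breach has $b\lesssim\eta$. The mirror argument applies to a *right breach*, which cuts some $[z,1]$ with $z\le11/16$ at a point $x>11/16$. Such a split has $\Gamma_g^*(I)\lesssim\kappa^2\eta^2$ and $b\lesssim\kappa\eta$. Its score is therefore at most
$$\theta:=C_2\kappa^3\eta^3$$
for a constant $C_2\ge1$.

*Step 2: the error persists.* Let $j$ be the first time at which $S^*(M_j)\le\theta$. No right breach has occurred by then. So (8) gives $\mathrm{err}(M_j)\gtrsim\kappa^2w^{2s}$. It remains to count the blocks of $M_j$. Each of them satisfies $b\,\Gamma_g^*(I)\le\theta$ and $ab^3\lesssim\theta$.

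*Step 3: blocks on the ramp.* Let $\ell=|I\cap Q|>0$. Either $I$ has an end in $Q$ or $\ell=1/8$. Lemma 3 with $d=8\ell$ thus gives $b\ell^3\lesssim\theta$. This also holds if $\ell<6/m$, because $m^{-3}\le\theta$. Multiplying by $\ell b^3\lesssim\theta$ gives $\ell b\lesssim\theta^{1/2}$. Since $\sum\ell b=1/8$, there are $\gtrsim\theta^{-1/2}$ blocks.

*Step 4: blocks on the stronger ripple.* Ancestors of a left-intact block are left-intact. By (9), such blocks are halved only while their height is $\gtrsim\eta$. Every left-intact block therefore has $X\gtrsim\eta^3$. Fix $\kappa$ so small that this exceeds $\theta$. Then $M_j$ has no left-intact block, so every row has undergone a left breach.

Consider a block of $M_j$ that overlaps $Z_1\times[0,1]$. By Step 1, its side $I$ has an end in $Z_1$, and $b\lesssim\eta$. Lemma 5 gives $b\gtrsim\theta^{1/3}\asymp\eta$, so
$$\Gamma_g^*(I)\le\theta/b\lesssim\eta^2 .$$
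If $I$ contained a whole rise of $R_1$, it would contain one within $2w$ of an end. Lemma 3 would then give $\Gamma_g^*(I)\gtrsim\eta^2/w$, which is impossible for small $w$.

So $I$ overlaps at most two rises of $R_1$, and each overlap is at an end of $I$. For an overlap of length $\ell\ge6/m$, Lemma 3 gives $w^{2s-2}\ell^3\lesssim\eta^2$, that is, $\ell\lesssim w^{4/3}$. Shorter overlaps satisfy this too. The rises have total length $1/24$, so the number of blocks is
$$\gtrsim w^{-4/3}\eta^{-1}\asymp\theta^{-(3s+7)/(9s+9)}.$$

Steps 3 and 4 give $3j+1\gtrsim\theta^{-p}$. We can therefore choose a sufficiently small $w$ with $\theta\asymp k^{-1/p}$ and $j\ge k$. Then $\mathrm{err}(M_k)\gtrsim w^{2s}\asymp\theta^q\asymp k^{-\gamma}$. Finally, $1/\eta\asymp\theta^{-1/3}\lesssim k$, so $m\ge Ck$ is large enough. □

### 4.3 Case 2: Online Sampling

We now use the sampling model of [10], in which samples are independent and sub-Gaussian with parameter $\sigma^2$. In each iteration, the estimate $\tilde\mu$ is based on at least $N$ samples, spread equally over the groups. Samples may be reused across iterations according to any schedule fixed in advance.

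**Approach.** For a failure probability $\delta$, put
$$\nu=\frac{2\sigma^2}N\ln\frac{2(mn)^3}\delta,\qquad A=\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.$$
Run $\omega$-Split on $\tilde\mu$ and display the estimated block means. Stop when the best estimated score is at most $4A^2\nu$.

**Theorem 5.** *Let $\mu$ be $s$-smooth and assume $4A^2\nu\le1$. With probability at least $1-\delta$, the displayed heatmap has error $O(k^{-\gamma})$ after every iteration $k\ge1$ that is performed. Moreover, the run stops after $O(\nu^{-p})$ iterations with displayed error $O(\nu^q)$.*

*Proof.* Let $\xi=\tilde\mu-\mu$. There are at most $(mn)^2$ blocks and at most $mn$ rounds of estimation. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta$ we have $|T|\xi_T^2\le\nu$ for every block $T$ in every round. Every split then has potential at most $4\nu$ for $\xi$. Writing $\tilde S$ for the estimated score, we get
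$$\big|\tilde S(\pi)^{1/2}-S(\pi)^{1/2}\big|\le2\sqrt\nu .$$

A split that is made maximizes $\tilde S$ and has $\tilde S(\pi)^{1/2}>2A\sqrt\nu$. Hence
$$S(\pi)\ge\Big(\frac{A-1}{A+1}\Big)^2S^*(M)=\alpha S^*(M),\qquad S(\pi)\ge\theta:=4(A-1)^2\nu .$$
At the stop, $S^*(M)\le4(A+1)^2\nu=\theta/\alpha\le2\theta$. Theorem 3 and Lemma 5 now give all three claims for exact block means.

Displaying estimated means adds $\sum_B|B|\xi_B^2\le(3k+1)\nu$. Since $k\lesssim\nu^{-p}$ and $1-p\ge q$, this term is $O(\nu^q)$, and it is $O(k^{-\gamma})$ for $k\ge1$. □

For $s\ge3$, the final error is $O(\sqrt\nu)$. This matches the best balance between the approximation error $1/k$ and the sampling error $k\nu$.

### 4.4 Removing Four-Way Splits

The discount must not be total.

**Proposition 1.** *There is a constant $C=C(s)$ such that, for every $k\ge1$ and every power of two $m=n\ge Ck$, $0$-Split has $\mathrm{err}(M_k)\gtrsim1$ on some $s$-smooth heatmap.*

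*Proof.* Use $\varphi(x)+R(x)R(y)$, where $R$ is the ripple of period $1/8$ on $[3/4,7/8]$. Suppose all cuts so far are vertical lines at points $x\le5/8$. Since $\int R=0$, horizontal cuts gain nothing, and the gain of a vertical cut depends only on $\varphi$.

By the mirror image of (10), a cut beyond $5/8$ gains either nothing or less than the cut at $5/8$. Some cut has positive gain until all $m/8$ columns of $Q$ are separated. So the supposition persists for $m/8-1$ iterations. During that time the display depends only on $x$, and so it is orthogonal to the cell averages of $R(x)R(y)$. The error is at least their squared norm, which is $\gtrsim1$. □

## 5. RELATED WORK

**Greedy Trees.** Relating the error of a cell to its best gain is central to the analysis of Klusowski and Tian [6]. Lemma 2 follows that approach, using corner rectangles in place of additivity. The preference of CART for cuts near the ends is classical [2]. Zhang and Luo [14] illustrate it on sinusoids and avoid it with a different criterion. Theorem 2 shows that four-way splits turn this preference into an exponential number of blocks. The XOR obstruction behind Proposition 1 is discussed in [8].

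**Penalizing Multiway Splits.** Charging a split for its number of children is an old idea. It appears in Quinlan's gain ratio [9] and in the boosting analysis of Mansour and McAllester [7]. The choice $\omega=1/3$ ranks splits by gain per added block, the ratio used in cost-complexity pruning [2]. Our contribution is the exact effect of such a charge on the rate.

**Other Partitioning Schemes.** Near-optimal rates are known for globally optimized trees [5, 13], and Cohen and Mirebeau [4] survey anisotropic refinement. These results concern other algorithms and do not bound the sequence that INCVISAGE displays.

## 6. CONCLUSIONS

To reach error $\varepsilon$ on Lipschitz heatmaps, *ISplit-Grid* needs $2^{\Theta(\varepsilon^{-2/3})}$ iterations in the worst case. Any fixed discount on four-way splits lowers this to $\Theta(\varepsilon^{-5/3})$, and to the optimal $\Theta(1/\varepsilon)$ for three bounded derivatives. The change costs one multiplication per candidate split.

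These are worst-case results with unoptimized constants, and we have not measured the effect on real datasets. The rates for heatmaps with jumps, and for three or more dimension attributes, remain open.
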